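# One Stepsize Rule for Every Rate from Robust to Fast: An Oracle Inequality for Unprojected Linear TD(0)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unprojected linear TD(0) along one Markov trajectory. Lee and Orabona (2026) showed that a stepsize tuned to the mixing time $\tau$ gives, with high probability, both a robust rate $\widetilde O(\tau/\sqrt T)$ and a fast rate $\widetilde O(\tau^2/(\omega T))$, where $\omega$ is the curvature. We analyze a rule that starts with a very small stepsize and doubles it until the TD updates look like noise. The rule needs no information about mixing, curvature or noise. Once $T\gtrsim\tau^2$ up to logarithms, it satisfies a high-probability oracle inequality. In the resulting robust and fast rates, the factors $\tau$ and $\tau^2$ are replaced by $\sigma$ and $\sigma^2$, where $\sigma$ is the noise level of the instance at the TD fixed point. We always have $\sigma^2=O(\tau)$, and $\sigma^2=O(1)$ if the value function is realizable. The same run attains every intermediate rate $T^{-(2\nu+1)/(2\nu+2)}$ under a source condition of unknown order $\nu$, and it forgets its initial error exponentially. The noise terms are minimax optimal up to logarithms. No deterministic stepsize schedule can adapt in this way, even if it knows $\tau$, $\omega$ and $\sigma$.

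## 1 Introduction

Temporal-difference (TD) learning with linear features is a basic method for policy evaluation (Sutton, 1988; Tsitsiklis and Van Roy, 1997). Its finite-time analysis along one trajectory is delicate, because the samples are dependent and the updates grow with the iterates.

**Robust and fast rates.** Let $f$ be the usual TD potential, defined in (2), and let $R$ bound the rewards, the fixed point $\theta^*$ and the initial error. Lee and Orabona (2026) proved that averaged TD(0) with $\eta_t\propto1/(\tau\sqrt t\log t)$ satisfies, with high probability,
$$
f(\bar\theta_T)=\widetilde O\Big(R^2\min\Big\{\frac{\tau}{\sqrt T},\frac{\tau^2}{\omega T}\Big\}\Big).\tag{1}
$$
The first rate is called robust because it does not involve $\omega$. They left open the optimal dependence on $\tau$.

Even with the best powers of $\tau$, a bound of this form is pessimistic in two ways. It charges for slow mixing when the TD noise is uncorrelated. It also sees only the flattest direction of the problem, even when the initial error has almost no component there.

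**Our approach: a discrepancy principle for the stepsize.** We run TD(0) in epochs and double the stepsize after each one. We stop when the net movement in an epoch is comparable to that of a random walk with the same block increments. Let $A$ be the mean TD matrix. Up to logarithms and additive remainders, the average over the last epoch satisfies
$$
f(\bar\theta)\lesssim\min_{1\le u\lesssim\sqrt T}\Big\{\frac{\|\mathrm e^{-uA}(\theta_0-\theta^*)\|^2}{u}+\frac{u\,\sigma^2}{T}\Big\}.
$$
Thus the rule competes with an oracle that decides how long to follow the mean dynamics. With $D=\|\theta_0-\theta^*\|$, one run gives:

- the robust rate $\widetilde O(D(\sigma+D)/\sqrt T)$;
- the fast rate $\widetilde O(\sigma^2/(\omega T))$, with exponential decay of the initial error;
- a continuum of curvature-free rates between $T^{-1/2}$ and $T^{-1}$.

The constants depend on neither the dimension nor the discount factor.

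## 2 Related Work

We describe the closest work and the origin of our tools here. Section 5 compares the rates.

Bhandari et al. (2018) obtained robust and fast rates for projected TD with two different stepsizes. Lee and Orabona (2025) removed the projection for the robust rate in expectation. Their later result (1) is our starting point. Dorfman and Levy (2022) adapt to an unknown mixing time using multilevel Monte Carlo, AdaGrad and projections. Li et al. (2026) give a parameter-free regularized method whose constant is exponential in the mixing time.

Curvature-dependent bounds without projection include Mou et al. (2021), Samsonov et al. (2024), Durmus et al. (2025) and Wu et al. (2025). Peng (2026) avoids a multiplicative mixing factor in the tabular case. Berthier et al. (2022) study regularized kernel TD under source conditions, with parameters tuned to the condition.

Our rule follows Morozov's discrepancy principle from inverse problems (see Engl et al., 1996). Controlling a stepsize by a stationarity test goes back at least to Pflug (1983); see also Pesme et al. (2020). The closest test is that of Carmon and Hinder (2022), who compare the distance travelled by SGD with the root sum of squared gradients under independent sampling. To handle dependence we use block sums, as in batch-means variance estimation.

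The proofs borrow pathwise telescoping for TD from Schapire and Warmuth (1996), a self-normalized supermartingale from Bercu and Touati (2008), and normalization by a running maximum from Ivgi et al. (2023). Lower bounds based on slowly refreshing chains are standard (Duchi et al., 2012; Sarkar et al., 2026).

## 3 Setting and Assumptions

Let $(s_t)$ be a Markov chain on a finite set, started at an arbitrary state. The rewards are $r(s,s')$, the features are $\phi(s)\in\mathbb R^d$, and the discount factor is $\gamma\in(0,1)$.

**Assumption 3.1.** The chain is irreducible and aperiodic, the feature matrix has full column rank, and $\|\phi(s)\|\le1$.

A general known feature bound reduces to this case by rescaling features and rewards. Let $\pi$ be the stationary law, and let $\mathbb E_\pi$ denote expectation for the stationary chain. As in Lee and Orabona (2026), $\tau\ge1$ is any constant for which the transition chain $Z_t=(s_t,s_{t+1})$ satisfies
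$$
\sup_z\|P_Z^k(z,\cdot)-\pi_Z\|_{\rm TV}\le4\cdot2^{-k/\tau},\qquad k\ge0 .
$$

For $z=(s,s')$, put $A_z=\phi(s)(\phi(s)-\gamma\phi(s'))^\top$ and $b_z=r(s,s')\phi(s)$. Write $A_t=A_{Z_t}$. The TD(0) recursion is
$$
\theta_{t+1}=\theta_t+\eta\,g_t,\qquad g_t=b_{Z_t}-A_t\theta_t .
$$
Let $A=\mathbb E_\pi A_{Z_0}$, and let $\theta^*$ solve $A\theta^*=\mathbb E_\pi b_{Z_0}$. The noise at the fixed point is $\xi_t=b_{Z_t}-A_t\theta^*$. It has stationary mean zero, and $\xi_\infty$ denotes its largest possible norm. We set
$$
y_0=\theta_0-\theta^*,\qquad D=\|y_0\|,\qquad R=\max\{D,\|\theta^*\|,\max|r|\},
$$
so that $\xi_\infty\le3R$.

With $V_\theta=\phi^\top\theta$ and $F(x)=\langle Ax,x\rangle$, the potential is (Liu and Olshevsky, 2021)
$$
f(\theta)=(1-\gamma)\|V_\theta-V_{\theta^*}\|_\pi^2+\gamma\|V_\theta-V_{\theta^*}\|_{\rm Dir}^2=F(\theta-\theta^*),\tag{2}
$$
where $\|V\|_{\rm Dir}^2=\frac12\mathbb E_\pi(V(s_1)-V(s_0))^2$. Let $\omega=(1-\gamma)\lambda_{\min}(\mathbb E_\pi\phi\phi^\top)\in(0,1]$. Then $F(x)\ge\omega\|x\|^2$, and hence $\|\mathrm e^{-uA}\|\le\mathrm e^{-\omega u}$ for $u\ge0$. Also $\|A_z\|,\|A\|\le2$.

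**Lemma 3.2 (Pathwise structure).** *For $z=(s,s')$ and $x\in\mathbb R^d$, let $v=\phi(s)^\top x$, $w=\phi(s')^\top x$ and $q_z(x)=(v-\gamma w)^2+(1-\gamma^2)w^2$. Then*
$$
2\langle A_zx,x\rangle=q_z(x)+v^2-w^2,\qquad\|A_zx\|^2\le q_z(x)\le4\|x\|^2 .
$$
*Consequently $\|Ax\|^2\le\mathbb E_\pi q_{Z_0}(x)=2F(x)$.*

The display follows from $A_zx=(v-\gamma w)\phi(s)$. The consequence follows by averaging, since $\mathbb E_\pi v^2=\mathbb E_\pi w^2$. We write $q_t=q_{Z_t}$.

**Block norm.** For vectors $(a_t)$ and an interval $I$ of integers, define
$$
[a]_I^2=\sum_{t\in I}\|a_t\|^2+\max_{t\in I}\Big\|\sum_{i\in I,\,i\le t}a_i\Big\|^2 .
$$
For a finite sequence, let $\|a\|_{(m)}^2=\sum_I[a]_I^2$, where $I$ runs over consecutive blocks of length $m$ and the last block may be shorter. This is a norm, and Cauchy–Schwarz gives
$$
\|a\|_{(m)}^2\le2m\sum_t\|a_t\|^2.\tag{3}
$$

**The stepsize rule.** The inputs are a sample budget $T$, a confidence level $\delta\in(0,1)$ and a numerical constant $c$. Set
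$$
\ell=\lceil4\log(T/\delta)\rceil,\quad K=\lfloor\sqrt{T/\ell}\rfloor,\quad n=K^2,\quad\Lambda=c\,\ell^{3/2},\quad U=\frac{K}{c\Lambda^2},\quad J=\lceil\log_2(6U)\rceil .
$$

> For $k=0,1,\dots,J$:
>
> 1. Continue TD(0) from the current iterate for $n$ steps with stepsize $\eta_k=2^k/n$. Let $g=(g_t)$ be the updates of this epoch.
> 2. Say that the epoch *passes* if $\|\sum_tg_t\|\le\Lambda\|g\|_{(K)}$.
> 3. If it passes, or if $k=J$, stop and return the average $\bar\theta$ of the $n$ iterates at which these updates were evaluated.

The rule needs $O(d)$ memory and $O(d)$ time per step. It neither projects nor skips transitions. Our guarantees assume
$$
K\ge\max\{3\tau\ell,\;c^3\ell^3\},\tag{4}
$$
which says that $T\gtrsim\tau^2$ up to logarithms. For large $c$, (4) gives $U\ge1$ and $J+1\le\ell$, so at most $T$ transitions are used.

**The noise level.** Define
$$
\sigma^2=\frac1K\,\mathbb E_\pi[\xi]^2_{\{0,\dots,K-1\}} .
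$$
It can be bounded by the one-step variance $\sigma_0^2=\mathbb E_\pi\|\xi_0\|^2$ and the long-run variance $\sigma_\infty^2=\lim_tt^{-1}\mathbb E_\pi\|\sum_{i<t}\xi_i\|^2$. Let $\beta=\max_s\|\mathbb E[\xi_0\mid s_0=s]\|$. This is at most the sup-norm Bellman error of $V_{\theta^*}$. In particular, $\beta=0$ in the *realizable* case, where the value function lies in the span of the features.

**Lemma 3.3 (Noise level).** *If $K\ge\tau$, then for a numerical constant $C$,*
$$
\sigma^2\le\sigma_0^2+8\sigma_\infty^2+\frac{C\tau^2\beta^2}{K}\qquad\text{and}\qquad\sigma^2\le9\sigma_0^2+C\tau\beta\xi_\infty .
$$
*In particular $\sigma^2=O(\tau\xi_\infty^2)$, and $\sigma\le3\sigma_0$ in the realizable case.*

The proof is in Appendix A.

## 4 Main Results

We first bound the iterates, then prove the oracle inequality, and finally give lower bounds. Throughout, $c\ge c_0$ for a sufficiently large numerical constant $c_0$. The letter $C$ denotes numerical constants that do not depend on $c$, while $C_c$ depends only on $c$. The notation $\widetilde O$ hides $C_c$ and fixed powers of $\ell$.

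### 4.1 High-Probability Boundedness of the Iterates

**Theorem 4.1 (Bounded iterates).** *Under Assumption 3.1 and (4), with probability at least $1-\delta$, every iterate computed by the rule satisfies*
$$
\|\theta_t-\theta^*\|\le3D+\frac{C\ell\,\tau\,\xi_\infty}{\sqrt T}.
$$

By (4), the right side is $O(R)$. The proof is in Appendix B.

**Proof sketch.** The terms $v^2-w^2$ in Lemma 3.2 almost telescope along the trajectory. This lets us bound the distance between TD and its mean dynamics by a block norm of the noise. If an epoch fails the test, this norm is a small fraction of the distance travelled, and hence of the current error. The next stepsize is only twice as large, so the error grows by a factor of at most $1+1/\ell$, up to a small remainder. There are at most $\ell$ epochs.

### 4.2 High-Probability Oracle Inequality for the Averaged Iterate

Define the bias after time $u$ by
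$$
b(u)=\min\Big\{D\,\mathrm e^{-\omega u},\;\;\|\mathrm e^{-uA}y_0\|+D\sqrt{\frac{u\,\tau\ell^3}{T}}\Big\}.
$$

**Theorem 4.2 (Oracle inequality).** *Under Assumption 3.1 and (4), with probability at least $1-\delta$, the conclusion of Theorem 4.1 holds and*
$$
f(\bar\theta)\le C_c\min_{1\le u\le U}\Big\{\frac{b(u)^2}{u}+\frac{\ell^4u\,\sigma^2}{T}\Big\}+C_c\,\ell^7r_T,\qquad r_T:=\frac{\tau^2\xi_\infty^2}{T^{3/2}} .
$$

Here $U$ is of order $\sqrt T/\ell^{7/2}$. The rule does not depend on $u$, so all the following bounds hold together.

**Corollary 4.3 (Explicit rates).** *On the event of Theorem 4.2:*

*(a) Robust rate.*
$$
f(\bar\theta)=\widetilde O\Big(\frac{D(\sigma+D)}{\sqrt T}+\frac{\sigma^2}{T}+r_T\Big).
$$

*(b) Fast rate, with the first term read as zero if $\sigma=0$.*
$$
f(\bar\theta)=\widetilde O\Big(\frac{\sigma^2}{\omega T}\log\Big(\mathrm e+\frac{TD^2}{\sigma^2}\Big)+\frac{D^2}{U}\mathrm e^{-2\omega U}+r_T\Big).
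$$

*(c) Intermediate rates. If $\nu,B>0$ and $\|\mathrm e^{-uA}y_0\|\le Bu^{-\nu}$ for all $u\ge1$, then*
$$
f(\bar\theta)=\widetilde O\Big(B^{\frac1{\nu+1}}\Big(\frac{\sigma^2}{T}\Big)^{\frac{2\nu+1}{2\nu+2}}+\frac{B^2}{U^{2\nu+1}}+\frac{\sigma^2+\tau D^2}{T}+r_T\Big).
$$

*(d) In terms of $R$.*
$$
f(\bar\theta)=\widetilde O\Big(R^2\min\Big\{\sqrt{\frac\tau T},\frac{\tau}{\omega T}\Big\}\Big).
$$
*In the realizable case, $f(\bar\theta)=\widetilde O\big(R^2\min\{1/\sqrt T,\,1/(\omega T)\}+r_T\big)$.*

The hypothesis in (c) is a source condition. For symmetric $A$ and $y_0=A^\nu x$, it holds with $B=(\nu/\mathrm e)^\nu\|x\|$. The bound in (c) does not involve $\omega$, and its first term is the leading one in $T$.

If the budget is unknown, one can rerun the rule from $\theta_0$ with budgets $2^i$ and confidence levels $\delta/(i(i+1))$. The theorems allow any initial state, so with probability $1-\delta$ they hold for all runs satisfying (4).

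The proofs are in Appendices C and D.

**Proof sketch of Theorem 4.2.** Fix $u$ and consider an epoch $j$ with $2^j\asymp u$. The error at that epoch would be about $b(u)+u\sigma/\sqrt T$. If the rule stops later, the argument for Theorem 4.1 shows that the error grows by at most a constant factor. If it stops earlier, the passed test certifies that the mean dynamics moves slowly. Following that dynamics for time $u$ would then change little, so the error is already as small as at epoch $j$. The same certificate bounds the energy dissipated in the last epoch, which controls $f(\bar\theta)$.

### 4.3 Lower Bounds

**Theorem 4.4.** *Fix $\lambda\in(0,1)$, and consider two-state instances with $\phi\equiv1$, $\gamma=1-\lambda$ and $\theta_0=0$. Thus $A=\omega=\lambda$.*

*(a) Let $\varsigma>0$, and let $T$ and $\tau\ge1$ satisfy (4). There are two instances with mixing constant $\tau$, noise level $\sigma\le C\varsigma$ and $|\theta^*|=\varsigma/(4\lambda\sqrt T)$ with the following property. Every estimator $\hat\theta$ based on $T$ transitions has $f(\hat\theta)\ge\varsigma^2/(16\lambda T)$ with probability at least $1/4$ on one of them.*

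*(b) There are two instances with $\tau=1$, the same noise $\xi_t\in\{-1,1\}$, and fixed points $1$ and $0$ with the following property. Let $\hat\theta$ be the output of $T$ steps of TD(0) with any deterministic stepsizes and averaging weights. Then either $f(\hat\theta)\ge\lambda/4$ with probability at least $1/2$ on the first instance, or $f(\hat\theta)\ge1/(8\lambda T)$ with probability at least $1/12$ on the second.*

In (a), take $\lambda$ equal to $\varsigma/(D\sqrt T)$, to $\omega$, or to $(\varsigma/(B\sqrt T))^{1/(\nu+1)}$, whenever this value is below one. These choices match the leading noise terms of Corollary 4.3(a), (b) and (c), up to logarithms and constants depending on $\nu$.

In (b), take $\lambda=T^{-1/2+\epsilon}$ with $\epsilon\in(0,1/2)$. A deterministic schedule either misses the robust rate by a factor of order $T^\epsilon$, or has error $\Omega(T^{-1/2-\epsilon})$ on the second instance. Our rule has the robust rate on the first instance and error $\widetilde O(1/T)$ on the second. The two instances share $\tau$, $\omega$ and $\sigma$, so knowing these does not help. The proof is in Appendix E.

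## 5 Detailed Comparison with Prior Results

The table shows leading terms, without logarithms.

| | Lee and Orabona (2026) | This paper |
|---|---|---|
| Stepsize uses $\tau$ | yes | no |
| Radius around $\theta^*$ | $O(R)$ | $3D+o(1)$ |
| Robust rate | $\tau R^2/\sqrt T$ | $D(\sigma+D)/\sqrt T$ |
| Fast rate | $\tau^2R^2/(\omega T)$ | $\sigma^2/(\omega T)$ |
| Initial error in the fast rate | order $1/T$ | $\mathrm e^{-2\omega U}$ |
| Source condition of order $\nu$ | not covered | $T^{-(2\nu+1)/(2\nu+2)}$ |

**Prior work on bounded iterates.** Lee and Orabona (2026) also give a schedule that does not use $\tau$, but its radius is doubly exponential in $\tau$. We require (4) instead. Up to logarithms, this excludes only budgets for which (1) is no better than the trivial bound $f(\theta_0)\le2R^2$. Their theorem keeps some advantages: it has explicit constants and smaller powers of the logarithms, and it covers all horizons without restarts.

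**Prior work on robust rates.** Dorfman and Levy (2022) obtain the worst-case order $\sqrt{\tau/T}$ in expectation, for a projected method that needs a bound on $\|\theta^*\|$. Corollary 4.3(a) holds with high probability and without projection, and it improves on that order when $\sigma^2\ll\tau R^2$ and $\tau$ is large. Part (c) improves the exponent of $T$. For independent samples, Kobeissi and Berthier (2026) prove a $1/T$ rate free of the smallest feature eigenvalue. That result is of a different kind: by Theorem 4.4(a), no such rate holds uniformly in $\gamma$.

**Prior work on fast rates.** Samsonov et al. (2024) obtain linear dependence on $\tau$ by dropping data, and Durmus et al. (2025) obtain it with stepsizes that depend on curvature and mixing. Corollary 4.3(d) and Theorem 4.4(a) show that linear dependence is attainable and optimal without these devices, together with the robust rate. This answers the question about $\tau$ raised by Lee and Orabona (2026).

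The leading terms of Mou et al. (2021) and Wu et al. (2025) use the full asymptotic covariance, and can be smaller than $\sigma^2/(\omega T)$. Their remainders deteriorate as $\omega\to0$, so they do not yield parts (a) or (c). We do not claim that our logarithms, our remainders or the term $D^2/\sqrt T$ are optimal.

## References

- B. Bercu and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*
- E. Berthier, Z. Kobeissi and F. Bach (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831.
- J. Bhandari, D. Russo and R. Singal (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT.*
- Y. Carmon and O. Hinder (2022). Making SGD parameter-free. *COLT.*
- R. Dorfman and K. Y. Levy (2022). Adapting to mixing time in stochastic optimization with Markovian data. *ICML.*
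- J. Duchi, A. Agarwal, M. Johansson and M. Jordan (2012). Ergodic mirror descent. *SIAM J. Optim.*
- A. Durmus, E. Moulines, A. Naumov and S. Samsonov (2025). Finite-time high-probability bounds for Polyak–Ruppert averaged iterates of linear stochastic approximation. *Math. Oper. Res.*
- H. Engl, M. Hanke and A. Neubauer (1996). *Regularization of Inverse Problems.* Kluwer.
- M. Ivgi, O. Hinder and Y. Carmon (2023). DoG is SGD's best friend: a parameter-free dynamic step size schedule. *ICML.*
- Z. Kobeissi and E. Berthier (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- W.-C. Lee and F. Orabona (2025). A robust $\widetilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052.
- W.-C. Lee and F. Orabona (2026). A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981.
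- Y. Li, M. Schmidt, R. Babanezhad and S. Vaswani (2026). Towards parameter-free temporal difference learning. arXiv:2603.02577.
- R. Liu and A. Olshevsky (2021). Temporal difference learning as gradient splitting. *ICML.*
- W. Mou, A. Pananjady, M. Wainwright and P. Bartlett (2021). Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770.
- Y. Peng (2026). Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.
- S. Pesme, A. Dieuleveut and N. Flammarion (2020). On convergence-diagnostic based step sizes for stochastic gradient descent. *ICML.*
- G. Pflug (1983). On the determination of the step size in stochastic quasigradient methods. IIASA report.
- S. Samsonov, D. Tiapkin, A. Naumov and E. Moulines (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT.*
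- D. Sarkar, A. Chakrabartty and V. Aggarwal (2026). High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316.
- R. Schapire and M. Warmuth (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning.*
- R. Sutton (1988). Learning to predict by the methods of temporal differences. *Machine Learning.*
- J. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control.*
- W. Wu, Y. Wei and A. Rinaldo (2025). Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822.

## Appendix A. Block Toolkit for Markov Noise

### A.1 Proof of Lemma 3.3

Let $\psi(s)=\sum_{k\ge0}\mathbb E[\xi_k\mid s_0=s]$. The function $s\mapsto\mathbb E[\xi_0\mid s_0=s]$ has stationary mean zero and norm at most $\beta$. Hence $\|\psi\|_\infty\le8\beta\sum_k2^{-k/\tau}\le16\tau\beta$.

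The vectors $\xi_t+\psi(s_{t+1})-\psi(s_t)$ are martingale differences. Their partial sums differ from those of $\xi_t$ by at most $32\tau\beta$. Their stationary second moment therefore equals $\sigma_\infty^2$. Since $\psi(s_0)=\mathbb E[\xi_0+\psi(s_1)\mid s_0]$,
$$
\sigma_\infty^2=\mathbb E_\pi\|\xi_0+\psi(s_1)\|^2-\mathbb E_\pi\|\psi(s_0)\|^2\le\sigma_0^2+32\tau\beta\xi_\infty .
$$
Doob's inequality gives $K\sigma^2\le K\sigma_0^2+8K\sigma_\infty^2+2(32\tau\beta)^2$. This is the first claim. The second follows from $K\ge\tau$ and $\beta\le\xi_\infty$. ∎

### A.2 Multiplicative concentration

From now on we assume (4). Put $\iota=\mathrm e^{-\ell}\le\delta/T^4$ and $L=\lceil2\tau\ell\rceil\le K$. Let $\mathcal F_t$ be generated by $s_0,\dots,s_t$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. Since $4\cdot4^{-\ell}\le\iota$, the mixing bound gives:

**(M)** Given $\mathcal F_t$, the law of $(Z_i)_{i\ge t+L}$ is within $\iota$ of the stationary law in total variation.

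Call an event *typical* if, from every initial state, it fails with probability at most $CK\iota$. We will intersect at most $CT$ such events, some of them conditionally on the past. Since $T\ge c^6$, the total failure probability is at most $CT^2\iota\le\delta$.

Let $Y_j\in[0,H]$ be adapted to some filtration, with one-step conditional means $\widehat Y_j$. On $[0,1]$ we have $\mathrm e^x\le1+2x$ and $\mathrm e^{-x}\le1-x/2$. So both $\exp(\sum(Y_j-2\widehat Y_j)/H)$ and $\exp(\sum(\widehat Y_j/2-Y_j)/H)$ have mean at most one. With probability at least $1-2\iota$,
$$
\sum Y_j\le2\sum\widehat Y_j+H\ell,\qquad\sum\widehat Y_j\le2\sum Y_j+2H\ell.\tag{5}
$$

**Lemma A.1.** *For $t<n$, let $p_t$ be an $\mathcal F_{t-L}$-measurable function from transitions to $[0,H]$. On a typical event, each of $\sum_tp_t(Z_t)$ and $\sum_t\pi_Z(p_t)$ is at most twice the other plus $CL\ell H$.*

*Proof.* Apply (5) in each residue class modulo $L+1$, conditioning $p_t(Z_t)$ on $\mathcal F_{t-L}$. By (M), the conditional mean is within $\iota H$ of $\pi_Z(p_t)$ for $t\ge L$. The first $L$ terms contribute a discrepancy of at most $LH$. ∎

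Define $\chi=\ell^{3/2}L\xi_\infty$ and $W=\sigma\sqrt n+\chi$.

**Lemma A.2 (Observed size of the noise).** *There is a deterministic $W_0\in\{0,W\}$ with $W_0\le C\chi$ such that, on a typical event, the sequence $\xi=(\xi_t)_{t<n}$ satisfies*
$$
\|\xi\|_{(K)}\le CW,\qquad W\le C\|\xi\|_{(K)}+W_0 .
$$

*Proof.* The quantity $[\xi]_I$ is nondecreasing in the right endpoint of $I$ and subadditive over adjacent intervals. In particular,
$$
[\xi]_{[0,K)}\le2L\xi_\infty+[\xi]_{[L,L+K)} .
$$
Let $a=2\sigma\sqrt K+2L\xi_\infty$. By (M) and Markov's inequality, $\Pr([\xi]_{[0,K)}>a)\le\frac14+\iota\le1/\mathrm e$ from every initial state.

We amplify this by the usual restart argument. Cut a block of length $K$ whenever $[\xi]$ of the current piece first exceeds $a$. Every piece has size at most $a+2\xi_\infty\le2a$. By the strong Markov property, $\ell$ or more pieces are completed with probability at most $\iota$. Thus, from every state,
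$$
\Pr\big([\xi]^2_{[0,K)}>H\big)\le\iota,\qquad H:=4\ell^2a^2 .
$$

Let $I_0,\dots,I_{K-1}$ be the blocks, and set $Y_j=\min\{[\xi]_{I_j}^2,H\}$. On a typical event no truncation occurs. Since $[\xi]^2_{I_j}\le2K^2\xi_\infty^2$, we have $|K\mathbb E_\pi Y_0-n\sigma^2|\le2K^3\iota\,\xi_\infty^2\le H$.

Apply (5) to even and odd blocks, conditioning $Y_j$ on $\mathcal F_{(j-1)K}$. By (M), the conditional means sum to within $2H$ of $K\mathbb E_\pi Y_0$. Hence each of $\|\xi\|_{(K)}^2$ and $n\sigma^2$ is at most twice the other plus
$$
C\ell H\le C\ell^3K\sigma^2+C\chi^2\le\tfrac12n\sigma^2+C\chi^2 ,
$$
where we used $K\ge c^3\ell^3$. This gives $\|\xi\|_{(K)}\le CW$ and $W\le C_0(\|\xi\|_{(K)}+\chi)$ for a numerical $C_0$. Take $W_0=W$ if $W\le2C_0\chi$, and $W_0=0$ otherwise. ∎

### A.3 Response of TD to Markov noise

Since $2^J\le12U$, every stepsize $\eta$ of the rule satisfies
$$
\eta\sqrt n=\eta K\le\Lambda^{-2}.\tag{6}
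$$

**Lemma A.3 (Response bound).** *Let $\eta$ satisfy (6), and let $L\le m\le K$. Let $\zeta_t=h_t(Z_t)$ for $t<n$, where the $h_t$ are deterministic and have stationary mean zero. Suppose that $\max_t\|h_t\|_\infty\le V$ and $\mathbb E_\pi\|\zeta\|_{(m)}^2\le V^2$. Define*
$$
x_0=0,\qquad x_{t+1}=x_t+\eta(\zeta_t-A_tx_t).
$$
*On a typical event, $\|\zeta\|_{(m)}\le V$ implies*
$$
\max_{t\le n}\|x_t\|^2+\eta\sum_{t<n}\big(\|A_tx_t\|^2+F(x_t)\big)\le C\ell\eta^2V^2 .
$$

*Proof.* We may assume $V>0$. Set $x_t=0$ for $t<0$, and write
$$
M=\max_{t\le n}\|x_t\|,\qquad\mathcal D=\eta\sum_{t<n}q_t(x_t),\qquad Q=\eta V+\sqrt{2\eta m\mathcal D}.
$$
Let $\Delta_t=x_{t+1}-x_t$. When $\|\zeta\|_{(m)}\le V$, (3) and Lemma 3.2 give $\|\Delta\|_{(m)}\le Q$. Let $o_j$ be the maximum of $\|x_t-x_{jm}\|$ over $jm\le t\le\min\{(j+1)m,n\}$, with $o_{-1}=0$. Then $\sum_t\|\Delta_t\|^2+\sum_jo_j^2\le Q^2$.

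*Step 1: energy identity.* Let $v_t=\phi(s_t)^\top x_t$ and $w_t=\phi(s_{t+1})^\top x_t$. For $t'\le n$, Lemma 3.2 gives
$$
\|x_{t'}\|^2+\eta\sum_{t<t'}q_t(x_t)=2\eta\sum_{t<t'}\langle\zeta_t,x_t\rangle+\eta\sum_{t<t'}(w_t^2-v_t^2)+\sum_{t<t'}\|\Delta_t\|^2.\tag{7}
$$
We have $w_t^2-v_{t+1}^2\le2M\|\Delta_t\|$, and the differences $v_{t+1}^2-v_t^2$ telescope. Since $\eta\sqrt n\le1$, the last two terms of (7) total at most $2MQ+\eta M^2+Q^2$.

*Step 2: the noise term.* For $t$ in block $j$, split
$$
x_t=(x_t-x_{jm})+(x_{jm}-x_{(j-1)m})+x_{(j-1)m}.
$$
We bound the contribution of each part to $\eta\sum_{t<t'}\langle\zeta_t,x_t\rangle$.

For the first part, substitute $\eta\zeta_t=\Delta_t+\eta A_tx_t$. We have
$$
2\langle\Delta_t,x_t-x_{jm}\rangle\le\|x_{t+1}-x_{jm}\|^2-\|x_t-x_{jm}\|^2 .
$$
Telescoping within blocks and using Cauchy–Schwarz, this part contributes at most $\frac12Q^2+\sqrt{\eta m\mathcal D}\,Q\le2Q^2$. By Cauchy–Schwarz over blocks, the second part contributes at most $\eta VQ\le Q^2$.

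For the third part, let $S_j$ be the sum of $\zeta_t$ over block $j$. Put
$$
M_j=\max_{t\le(j-1)m}\|x_t\|,\qquad d_j=\langle S_j,x_{(j-1)m}\rangle/M_j ,
$$
with $0/0=0$. Then $d_0=d_1=0$ and $|d_j|\le\|S_j\|$. Let $\widehat{\mathbb E}_j$ denote conditional expectation given $\mathcal F_{(j-1)m}$. By (M),
$$
\sum_j|\widehat{\mathbb E}_jd_j|\le2\iota nV\le V,\qquad\sum_j\widehat{\mathbb E}_jd_j^2\le V^2+\iota nmV^2\le2V^2 .
$$
The inequality $\mathrm e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Hence, along either parity of $j$ and for any real $\lambda$,
$$
\exp\sum_j\Big(\lambda d_j-\lambda\widehat{\mathbb E}_jd_j-\tfrac{\lambda^2}2\big(d_j^2+\widehat{\mathbb E}_jd_j^2\big)\Big)
$$
is a supermartingale. Apply Ville's inequality with $\lambda=\pm\sqrt\ell/V$. Outside an event of probability $4\iota$, the condition $\|\zeta\|_{(m)}\le V$ implies that all partial sums of $(d_j)$ have absolute value at most $8\sqrt\ell V$.

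The $M_j$ are nondecreasing and at most $M$. Summation by parts therefore bounds every partial sum of $(M_jd_j)$ by $16\sqrt\ell VM$. A block cut short by $t'$ adds at most $VM$. So the third part contributes at most $17\sqrt\ell\,\eta VM$.

*Step 3: closing the bound.* Use (7) once at a time attaining $M$ and once at $t'=n$. This gives
$$
M^2+\mathcal D\le C(\sqrt\ell\,\eta V+Q)M+CQ^2+2\eta M^2\le\tfrac12M^2+C\ell\eta^2V^2+C\eta m\mathcal D .
$$
By (6), the last term can be absorbed. Thus $M^2+\mathcal D+Q^2\le\overline M^2$, where $\overline M^2:=C\ell\eta^2V^2$ is deterministic.

*Step 4: population energy.* Apply Lemma A.1 to $p_t(z)=q_z(x_{t-L})\mathbf 1\{\|x_{t-L}\|\le\overline M\}$. When $M\le\overline M$, it gives
$$
\sum_{t<n}F(x_{t-L})\le\sum_{t<n}q_t(x_{t-L})+CL\ell\overline M^2 .
$$
For $t$ in block $j$ we have $\|x_t-x_{t-L}\|\le2o_j+2o_{j-1}$, so $\sum_t\|x_t-x_{t-L}\|^2\le16mQ^2$. Both $F$ and $q_t$ are nonnegative quadratic forms bounded by $4\|\cdot\|^2$. Therefore, by (6),
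$$
\eta\sum_{t<n}F(x_t)\le C\big(\mathcal D+\eta mQ^2+\eta L\ell\overline M^2\big)\le C\overline M^2 .\qquad∎
$$

## Appendix B. Bounded Iterates: Proof of Theorem 4.1

For the analysis, run all epochs $0,\dots,J$ regardless of the tests. These stepsizes are deterministic, and the rule produces a prefix of this run. Let $\hat k$ be the epoch at which it stops.

Let $y_k$ be the error $\theta-\theta^*$ at the start of epoch $k$. Let $M_k$ now denote the largest error norm in epoch $k$, both endpoints included. Define
$$
u_k=\eta_kn=2^k,\qquad\alpha_k=\sqrt{\eta_kL\ell},\qquad N_k=\sqrt\ell\,\eta_kW,\qquad\varepsilon=\frac{\Lambda W}{n}.
$$
Then $N_k\le u_k\varepsilon$, and (6) gives $\alpha_k\le1/(c\ell)$.

### B.1 One epoch

Fix an epoch, drop the index $k$, and count time from its start. The errors $e_t=\theta_t-\theta^*$ satisfy
$$
e_0=y,\qquad e_{t+1}=e_t+\eta g_t,\qquad g_t=\xi_t-A_te_t .
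$$
Let $\mu_t=(I-\eta A)^ty$, and define
$$
\mathcal E=\eta\sum_{t<n}F(\mu_t)+\alpha^2\|y\|^2 .
$$
Lemma 3.2 and $\eta\le\frac12$ give $\|\mu_{t+1}\|^2\le\|\mu_t\|^2-\eta F(\mu_t)$. Hence
$$
\mathcal E\le2\|y\|^2,\qquad\mathcal E\le2\|y\|\,\|y-\mu_n\|+\alpha^2\|y\|^2.\tag{8}
$$

**Lemma B.1.** *With probability at least $1-\delta$, every epoch satisfies the conclusions of Lemma A.2 and the following bounds:*
$$
\max_{t\le n}\big(\|e_t-\mu_t\|+\|e_t-\mathrm e^{-\eta tA}y\|\big)\le C(\alpha\sqrt{\mathcal E}+N),\tag{9}
$$
$$
\eta\sum_{t<n}\big(\|A_te_t\|^2+F(e_t)\big)\le C(\mathcal E+N^2),\tag{10}
$$
$$
\eta\,\big|\|g\|_{(K)}-\|\xi\|_{(K)}\big|\le C\sqrt{\eta K}\,(\sqrt{\mathcal E}+N),\tag{11}
$$
$$
\|e_n\|\le3\mathrm e^{-\omega\eta n/3}\|y\|+CN.\tag{12}
$$

*Proof.* Condition on the past at the start of the epoch, so that $(\mu_t)$ is deterministic. Let $z_0=y$ and $z_{t+1}=(I-\eta A_t)z_t$. Decompose
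$$
e_t=\mu_t+(z_t-\mu_t)+(e_t-z_t).
$$

The sequence $e_t-z_t$ is the response to $\zeta_t=\xi_t$. By Lemma A.2, we can apply Lemma A.3 with $m=K$ and $V=CW$. The resulting bound is $CN^2$.

The sequence $z_t-\mu_t$ is the response to $\zeta_t=(A-A_t)\mu_t$. This forcing has norm at most $4\|y\|$ and stationary second moment at most $2F(\mu_t)$. Lemma A.1 gives $\eta\sum_tq_t(\mu_t)\le C\mathcal E$, and hence $\eta\sum_t\|\zeta_t\|^2\le C\mathcal E$. By (3), we can apply Lemma A.3 with $m=L$ and $V^2=CL\mathcal E/\eta$. The resulting bound is $C\alpha^2\mathcal E$.

Next, $\mathrm e^{-\eta A}-(I-\eta A)=\int_0^\eta(\eta-x)\mathrm e^{-xA}A^2\,dx$. Telescoping, and using $\|A\|\le2$ and (6), we get
$$
\|\mu_t-\mathrm e^{-\eta tA}y\|\le\eta^2\sum_{i<n}\|A\mu_i\|\le\sqrt{2\eta\mathcal E}\le C\alpha\sqrt{\mathcal E}.
$$
These estimates prove (9) and (10). Inequality (11) follows from (10), (3) and $g_t-\xi_t=-A_te_t$.

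For (12), repeat the argument for $(z_t)$ from each time $t'<n$, conditionally on $\mathcal F_{t'}$. By (8), for $t'\le t\le n$,
$$
\|z_t\|\le\big(\mathrm e^{-\omega\eta(t-t')}+C\alpha\big)\|z_{t'}\|,\qquad C\alpha\le\tfrac18 .
$$
So the norm at least halves every $\lceil1/(\omega\eta)\rceil\le2/(\omega\eta)$ steps, and grows by a factor of at most $9/8$ over any shorter stretch. Thus $\|z_n\|\le\frac94\,2^{-\omega\eta n/2}\|y\|$, which gives (12).

Over all epochs we used at most $Cn\ell\le CT$ typical events. ∎

The rest of Appendices B and C is deterministic on this event. By (8) and (9),
$$
M_k\le(1+C\alpha_k)\|y_k\|+CN_k.\tag{13}
$$

### B.2 A failed test makes doubling safe

Put $\rho=\sqrt\ell\,\eta_JW_0$.

**Lemma B.2.** *For $0\le j\le k\le\hat k$,*
$$
M_k\le(1+1/\ell)^{k-j}M_j+C\rho,\qquad N_k\le C(M_j+N_j+\rho).
$$

*Proof.* If an epoch fails the test, then (8) and (9) give
$$
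\eta\|g\|_{(K)}<\frac{\|e_n-y\|}{\Lambda}\le\frac{C(\|y\|+N)}{\Lambda}.
$$
By (11) and (6), the last bound also holds for $\eta\|\xi\|_{(K)}$, with a larger $C$. Since $\sqrt\ell/\Lambda=1/(c\ell)$, Lemma A.2 yields
$$
N\le\frac{C}{c\ell}(\|y\|+N)+\sqrt\ell\,\eta W_0 .
$$
The term in $N$ on the right can be absorbed.

For $1\le k\le\hat k$, epoch $k-1$ failed and $N_k=2N_{k-1}$. Therefore
$$
N_k\le\frac{C}{c\ell}M_{k-1}+2\sqrt\ell\,\eta_kW_0 .
$$
Insert this in (13), and use $\|y_k\|\le M_{k-1}$ and $\alpha_k\le1/(c\ell)$. For large $c$,
$$
M_k\le(1+1/\ell)M_{k-1}+C\sqrt\ell\,\eta_kW_0 .
$$
Both claims follow by iteration, since there are at most $\ell$ epochs and $\sum_k\eta_k\le2\eta_J$. ∎

*Proof of Theorem 4.1.* By (13), $M_0\le(1+1/\ell)D+CN_0$. Lemma B.2 then gives $M_k\le3D+C(N_0+\rho)$ for all $k\le\hat k$.

We have $\chi\le3\ell^{5/2}\tau\xi_\infty$, so (6) gives $\rho\le C\tau\xi_\infty/K$. By Lemma 3.3 and (4),
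$$
N_0=\sqrt\ell\Big(\frac\sigma K+\frac\chi{K^2}\Big)\le\frac{C\sqrt\ell\,\tau\xi_\infty}{K}.
$$
Finally, $K\ge\frac12\sqrt{T/\ell}$. ∎

## Appendix C. Convergence Rates: Proof of Theorem 4.2

### C.1 What a passed test certifies

**Lemma C.1.** *If epoch $k$ passes, then*
$$
\|y_k-\mathrm e^{-u_kA}y_k\|\le Cu_k\Big(\varepsilon+\frac{\|y_k\|}{cU}\Big).\tag{14}
$$
*Whether or not epoch $\hat k$ passes,*
$$
f(\bar\theta)\le C\Big(\varepsilon\|y_{\hat k}\|+\varepsilon N_{\hat k}+\frac{\|y_{\hat k}\|^2}{U}\Big).\tag{15}
$$

*Proof.* Suppose that epoch $k$ passes, and use the notation of Section B.1. Put
$$
\kappa=\Lambda^2\eta K=\frac{u_k}{cU},\qquad\Delta=\|y-\mu_n\|+\|y-\mathrm e^{-u_kA}y\| .
$$
Then $\alpha^2\le\kappa\le1$. The test, Lemma A.2 and (11) give
$$
\|e_n-y\|\le\Lambda\eta\|g\|_{(K)}\le C\big(u_k\varepsilon+\sqrt{\kappa\mathcal E}\big).
$$
By (9), the last bound also holds for $\Delta$, with a larger $C$. By (8), $\mathcal E\le2\|y\|\Delta+\kappa\|y\|^2$. Hence
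$$
\Delta\le C\Big(u_k\varepsilon+\sqrt{\kappa\|y\|\Delta}+\kappa\|y\|\Big).
$$
Young's inequality gives $\Delta\le C(u_k\varepsilon+\kappa\|y\|)$. This proves (14), and also
$$
\mathcal E\le Cu_k\big(\varepsilon\|y\|+\|y\|^2/U\big).
$$
The last inequality holds for epoch $J$ even if it fails, because $\mathcal E\le2\|y\|^2$ and $u_J\ge6U$. So it always holds for epoch $\hat k$.

Convexity of $F$ and (10) give $f(\bar\theta)\le C(\mathcal E+N_{\hat k}^2)/u_{\hat k}$. Since $N_{\hat k}\le u_{\hat k}\varepsilon$, (15) follows. ∎

### C.2 Comparison with the oracle

Fix $u\in[1,U]$ and put $G=b(u)+u\varepsilon$. Let $j$ be the smallest integer with $u_j\ge6u$. Then $3\le j\le J$ and $u_j\le12u$.

**Lemma C.2.** *We have $M_j+N_j\le CG$. Moreover, $\|\mathrm e^{-uA}y_k\|\le CG$ for every $k\le j$.*

*Proof.* Iterating (13) gives
$$
\|y_k\|\le C(D+u_k\varepsilon).\tag{16}
$$
By (8) and (9), $\|y_{k+1}-\mathrm e^{-u_kA}y_k\|\le C(\alpha_k\|y_k\|+u_k\varepsilon)$. The semigroup is contractive, $\alpha_k$ and $u_k$ grow geometrically, and $\sum_{i<k}u_i=u_k-1$. Summing over epochs and using (16), we obtain for $k\le j$
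$$
\|y_k-\mathrm e^{-(u_k-1)A}y_0\|\le C(\alpha_kD+u_k\varepsilon)\le C\Big(D\sqrt{\frac{u\tau\ell^3}{T}}+u\varepsilon\Big).\tag{17}
$$

For each claim we check both terms in the minimum defining $b(u)$.

Consider $\|y_j\|$. Since $u_{j-1}\ge3u$, (12) for epoch $j-1$ and (16) give $\|y_j\|\le C(D\mathrm e^{-\omega u}+u\varepsilon)$. Since $u_j-1\ge u$, (17) gives the bound with the second term. Thus $\|y_j\|\le CG$. The first claim follows from (13) and $N_j\le12u\varepsilon$.

Now consider $\|\mathrm e^{-uA}y_k\|$. The bound with the first term follows from (16) and $\|\mathrm e^{-uA}\|\le\mathrm e^{-\omega u}$. The bound with the second follows by applying $\mathrm e^{-uA}$ in (17). ∎

*Proof of Theorem 4.2.* Write $k=\hat k$. We claim that
$$
\|y_k\|+N_k\le C(G+\rho).\tag{18}
$$

If $k\ge j$, this follows from Lemmas B.2 and C.2.

If $k<j$, then epoch $k$ passed and $u_k<6u$, so $N_k\le6u\varepsilon$. Let $p=\lceil u/u_k\rceil$, so that $u\le pu_k\le7u$. Contractivity, (14) and Lemma C.2 give
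$$
\|y_k\|\le\|\mathrm e^{-pu_kA}y_k\|+p\,\|y_k-\mathrm e^{-u_kA}y_k\|\le CG+\frac{Cu}{cU}\|y_k\| .
$$
Since $u\le U$ and $c$ is large, the last term can be absorbed. This proves (18).

Insert (18) in (15), and use $\varepsilon\le G/u$ and $u\le U$:
$$
f(\bar\theta)\le C\Big(\frac{b(u)^2}{u}+u\varepsilon^2+\varepsilon\rho+\frac{\rho^2}{U}\Big).
$$
Let $\varepsilon_0=\Lambda\chi/n$, so that $\varepsilon=\Lambda\sigma/\sqrt n+\varepsilon_0$. If $\rho\ne0$, then $W=W_0\le C\chi$, and hence $\varepsilon\le C\varepsilon_0$ and $\rho\le CU\varepsilon_0$. In either case,
$$
f(\bar\theta)\le C\Big(\frac{b(u)^2}{u}+\frac{u\Lambda^2\sigma^2}{n}+U\varepsilon_0^2\Big).
$$
Finally, $\Lambda^2/n\le4c^2\ell^4/T$ and $U\varepsilon_0^2=\chi^2/(cK^3)\le C\ell^7r_T$. The event of Lemma B.1 does not depend on $u$, so we may minimize over $u$. ∎

## Appendix D. Explicit Rates: Proof of Corollary 4.3

For (c), we have $b(u)^2/u\le2B^2u^{-2\nu-1}+2\ell^3\tau D^2/T$. The terms $B^2u^{-2\nu-1}$ and $u\sigma^2/T$ are equal at $u^*=(B\sqrt T/\sigma)^{1/(\nu+1)}$, where $u^*=\infty$ if $\sigma=0$. Their common value is the first term in (c). If $u^*<1$, their sum at $u=1$ is at most $2\sigma^2/T$. If $u^*>U$, their sum at $u=U$ is at most $2B^2U^{-2\nu-1}$.

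For (a), use $b(u)\le D$ and repeat this calculation with $\nu=0$ and $B=D$.

For (b), use $b(u)\le D\mathrm e^{-\omega u}$ with $u=\min\{U,\ \omega^{-1}\log(\mathrm e+TD^2/\sigma^2)\}$, and with $u=U$ if $\sigma=0$. When $u<U$, the bias term is at most $\sigma^2/T$.

For (d), the bounds in (a) and (b) are nondecreasing in $\sigma$ and $D$. Substitute $D\le R$ and the bounds of Lemma 3.3. Then use $\mathrm e^{-2\omega U}/U\le1/(\omega U^2)$ and $\omega\le1$. In the general case, (4) also gives $r_T\le9\tau R^2/T$. ∎

## Appendix E. Lower Bounds: Proof of Theorem 4.4

The state space is $\{-1,1\}$. With $\phi\equiv1$, we have $\theta^*=\mathbb E_\pi r/\lambda$ and $f(\theta)=\lambda(\theta-\theta^*)^2$.

**(a)** Let $h=\frac14\sqrt{\tau/T}$ and $\pi_\pm(1)=(1\pm h)/2$. The chain starts from $\pi_\pm$. At each step it redraws its state from $\pi_\pm$ with probability $p=1-2^{-1/\tau}\le1/\tau$, and otherwise stays. After $k\ge1$ steps, the transition chain is within $(1-p)^{k-1}\le2\cdot2^{-k/\tau}$ of stationarity. So $\tau$ is a valid mixing constant.

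Take $r(s,s')=\varsigma s/\sqrt\tau$. Then $\theta^*=\pm\varsigma/(4\lambda\sqrt T)$ and $\xi_\infty\le2\varsigma/\sqrt\tau$. Lemma 3.3 gives $\sigma\le C\varsigma$.

The trajectory is a function of the redraw times and the drawn values. Each draw has Kullback–Leibler divergence $h\log\frac{1+h}{1-h}\le4h^2$ between the two instances. So the divergence between the trajectory laws is at most $4h^2(1+T/\tau)\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. On one of the instances, therefore, $\hat\theta\,\theta^*\le0$ with probability at least $\frac14$. On this event, $f(\hat\theta)\ge\lambda(\theta^*)^2=\varsigma^2/(16\lambda T)$.

**(b)** Let the $s_t$ be independent uniform signs, and let $r(s,s')=\lambda\theta^*+s$ with $\theta^*\in\{1,0\}$. The recursion is $\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_tr(s_t,s_{t+1})$. Hence there are deterministic coefficients $a_t$, common to both instances, such that
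$$
\hat\theta=\lambda\theta^*\sum_{t<T}a_t+X,\qquad X=\sum_{t<T}a_ts_t .
$$

Suppose that $\lambda\sum_ta_t\le\frac12$, and take $\theta^*=1$. By symmetry, $X\le0$ with probability at least $\frac12$. On this event $f(\hat\theta)\ge\lambda/4$.

Otherwise take $\theta^*=0$. Cauchy–Schwarz gives $\mathbb EX^2\ge1/(4\lambda^2T)$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, the Paley–Zygmund inequality gives $X^2\ge\frac12\mathbb EX^2$ with probability at least $\frac1{12}$. On this event $f(\hat\theta)=\lambda X^2\ge1/(8\lambda T)$. ∎
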